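# A Dual-Phase Multicarrier Relay System With Direct Link Has No Finite Formula for Its Linear Relaying Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a half-duplex relay system with three single-antenna nodes, $N$ subcarriers and a direct link. The source may transmit in both phases, and the relay may apply any linear map to a block of OFDM symbols. The standard design pairs incoming with outgoing subcarriers and then allocates power. We show that this design can be strictly suboptimal already for $N=2$, even with optimal powers and time sharing. We then show that no fixed block length repairs it: for every $m$, there is a channel with $N=12$ and a power budget for which blocks of $m+1$ symbols beat every time-shared scheme with shorter blocks. Finally, for each $N\ge 12$, the linear relaying capacity is not definable in any o-minimal structure. Hence no expression built from arithmetic, logarithms, exponentials and optimization over finitely many real variables equals it. The results concern linear relays only, and the rate gaps that we exhibit are small.

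**Index Terms**—Amplify-and-forward, direct link, linear relaying capacity, multicarrier relay system, single-letter characterization, subcarrier pairing.

## I. INTRODUCTION

A non-regenerative multicarrier relay is normally operated by *subcarrier pairing*. It scales what it hears on each subcarrier in the source phase and forwards the result on one subcarrier in the relay phase. Ma, Liu and Hua [1] showed that, with a direct link, the source gains by also transmitting in the relay phase, coherently with the relay. They optimized the powers for a given permutation. Behind that work lies a broader question. What is the best rate of *any* linear relay, and can it be reduced to an allocation problem in finitely many variables?

The known structural results suggest that it can. Without a direct link, the optimal source and relay matrices diagonalize the channel [2], [3], so pairing is optimal. With a direct link in the source phase, a permutation is the best unitary processing matrix for a fixed-gain relay [4]. El Gamal, Mohseni and Zahedi [5] defined the linear relaying capacity as a limit over block lengths and found a single-letter formula for the flat frequency-division channel. Sung and Kim [6] found a finite formula for time-invariant relays on a flat channel.

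This paper shows that the answer for the system of [1] is negative. Pairing is not optimal (Theorem 1). No block length suffices for all channels with twelve subcarriers (Theorem 2). No finite formula of any other shape exists either, in the sense made precise in Section V-C (Theorem 3). The proofs face two difficulties.

- **Very little freedom in the channel:** All channel matrices are diagonal, and a subcarrier has only two relevant gains in each phase. We perturb a flat channel and find that mixing subcarriers gains nothing up to third order. At fourth order it earns a reward proportional to a squared commutator.
- **A converse for all block lengths:** Theorem 3 needs upper bounds that do not deteriorate with the block length. Our expansion has an error bound per dimension that is independent of the dimension.

We use the commutator to embed a matrix fitting problem in the channel. This problem is an instance of the spectral problem for the extended Dynkin graph $\tilde E_6$, whose solutions were studied in [7], [8]. Our choice of eigenvalues and our dimension counts follow ideas from quiver theory [9], [10], although we give direct proofs. Similar matrix equations force large dimensions in the study of quantum correlations [11]. O-minimality was used in [12] to study closed forms for a one-bit MIMO channel. The closest negative result for relays is [13], which shows that the Shannon capacity of Gaussian networks with many relays can be uncomputable. It does not cover three nodes.

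Section II formulates the problem. Section III gives the expansion and Theorem 1. Section IV treats the fitting problem, and Section V gives Theorems 2 and 3. Proofs are in the Appendix.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

On subcarrier $k$, let $h_{1,k},h_{2,k},h_{3,k}\ge0$ be the source-destination, source-relay and relay-destination gains. Channel phases can be absorbed into the processing. For a block of $n$ OFDM symbols per phase, put $H_i=\mathrm{diag}(h_{i,k})\otimes I_n$. The received signals are

$$y_{d1}=H_1s_1+z_1,\qquad y_r=H_2s_1+z_r,\qquad y_{d2}=H_3Gy_r+H_1's_2+z_2. \tag{1}$$

Here $H_1'=H_1$. We keep a separate symbol because Section III also uses these formulas with $H_1'\ne H_1$. The noises are independent, white and circular Gaussian with unit variance. The relay matrix $G$ is arbitrary, and $(s_1,s_2)$ is Gaussian with an arbitrary covariance $K$. Define

$$H=\begin{bmatrix}H_1&0\\H_3GH_2&H_1'\end{bmatrix},\quad \Gamma=\mathrm{diag}(I,\,I+H_3GG^HH_3),\quad \Omega=\mathrm{diag}(I+H_2G^HGH_2,\,I).$$

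The rate in nats and the two powers, per pair of OFDM symbols, are

$$R=\tfrac1n\log\det(I+\Gamma^{-1}HKH^H),\quad p_s=\tfrac1n\operatorname{tr}K,\quad p_r=\tfrac1n\operatorname{tr}G(I+H_2K_{11}H_2)G^H.$$

For $m\ge1$, let $C_m(h,P_s,P_r)$ be the supremum of the average rate under time sharing among schemes with $n\le m$, with average powers at most $P_s$ and $P_r$. As in [5], the *linear relaying capacity* is $C=\sup_mC_m$.

Let $C_0$ be the same supremum when $n=1$ and $G$ has at most one nonzero entry in each row and column. This is the best rate of time-shared pairing. It includes the scheme of [1] for every permutation and power allocation.

We work with the net rates

$$F_m(h)=\sup_{P_s,P_r\ge0}\,[C_m-P_s-P_r],\qquad F(h)=\sup_{P_s,P_r\ge0}\,[C-P_s-P_r]. \tag{2}$$

If $F_m<F_{m+1}$, then $C_m<C_{m+1}$ for some power budget. Time sharing does not increase $R-p_s-p_r$, and $n(p_s+p_r)=\operatorname{tr}\Omega K+\operatorname{tr}G^HG$. Water-filling over $K$ therefore gives

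$$F_m=\max_{n\le m}\tfrac1n\max_GJ(G)\quad(m\ge1),\qquad F=\sup_mF_m,$$

where

$$J(G)=\operatorname{tr}\psi(S)-\operatorname{tr}G^HG,\qquad S=\Omega^{-1}H^H\Gamma^{-1}H. \tag{3}$$

Here $\psi(t)=\log t-1+1/t$ for $t\ge1$, and $\psi(t)=0$ for $t<1$.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $[A,B]=AB-BA$.

**Lemma 1:** Let the diagonal matrices in (1) have any size, and let the gains lie in a fixed bounded set. The following hold uniformly in the size.

1) $J$ has a maximizer, and all maximizers have bounded operator norm.
2) Let $G,G'$ have bounded norm, share their singular vectors, and differ in one singular value. Then $J(G')-J(G)$ is uniformly continuous in the gains, measured in the maximum norm.
3) For fixed $N$, the functions $F_m$ ($m\ge1$) and $F$ are continuous in $h$.

The proof is in Appendix A.

## III. OPTIMAL RELAY MATRIX FOR NEARLY FLAT CHANNELS

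Consider (3) with $M$ *inputs* (source-phase coordinates) and $M$ *outputs* (relay-phase coordinates). Fix $\rho>0$. Describe input $k$ by a point $x_k\in\mathbb R^2$ and output $l$ by a point $y_l\in\mathbb R^2$, with nonnegative first coordinates, through

$$h_{2,k}^{-2}=\rho(1+x_{k2}),\quad h_{1,k}^2=\tfrac14x_{k1}h_{2,k}^2,\quad h_{3,l}^{-2}=\rho(1+y_{l2}),\quad h_{1,l}'^{\,2}=\tfrac14y_{l1}h_{3,l}^2. \tag{4}$$

The origin corresponds to a flat channel without a direct link. For a unitary matrix $W$ and $a=1,2$, let

$$X_a=\mathrm{diag}(x_{ka}),\qquad Y_a=W^H\mathrm{diag}(y_{la})W.$$

**Proposition 1:** For each sufficiently small $\rho>0$, there are a real polynomial $\Phi$ and real numbers $q_{abcd}$ with the following property. If all points have norm at most $\varepsilon$ and $\varepsilon$ is small, then

$$\max_GJ(G)=\max_W\Big\{\sum_{k,l}|W_{lk}|^2\Phi(x_k,y_l)+Q(X,Y)\Big\}+O(M\varepsilon^5), \tag{5}$$

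where

$$Q(X,Y)=\sum_{a,b,c,d}q_{abcd}\operatorname{Re}\operatorname{tr}\big(X_a[Y_b,X_c]Y_d\big).$$

The threshold on $\varepsilon$ and the implied constant depend only on $\rho$.

The proof is in Appendix B.

Since $(|W_{lk}|^2)$ is doubly stochastic, the sum in (5) is maximized by a permutation. Only $Q$ can favor mixing at this order.

Suppose that $X_a=o_aI+e_aL$ and $Y_a=o_aI+e_aL'$, with $o,e\in\mathbb R^2$ and $L,L'$ Hermitian. The terms containing $o$ have zero trace, and $\operatorname{tr}L[L',L]L'=-\frac12\|[L,L']\|_F^2$. Hence

$$Q(X,Y)=\kappa(e)\,\|[L,L']\|_F^2,\qquad \kappa(e)=-\tfrac12\sum q_{abcd}\,e_ae_be_ce_d. \tag{6}$$

Let $x^TBy$ be the bilinear part of $\Phi$. If $e^TBe=0$, then all pairings of points on a line with direction $e$ tie at second order.

**Proposition 2:** For each sufficiently small $\rho>0$, the matrix $B$ is invertible, its quadratic form is indefinite, and there is a vector $e$ with $e^TBe=0$ and $\kappa(e)>0$.

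The proof is in Appendix C. From now on we fix such $\rho$ and $e$ and write $\kappa=\kappa(e)$.

**Theorem 1 (Suboptimality of Pairing):** There are a channel with $N=2$ and positive gains, and a power budget, for which $C_0<C_1$.

The proof is in Appendix D. The better relay forwards, approximately, the sum and the difference of the two subcarriers.

## IV. A MATRIX FITTING PROBLEM

For $0<\theta\le\frac12$, let

$$(\ell_1,\ell_2,\ell_3,\ell_4)=(-3-\theta,\;-1-2\theta,\;1-2\theta,\;3-\theta). \tag{7}$$

A *triple* of size $d$ consists of Hermitian $d\times d$ matrices $L,T,A$ such that the spectrum of $L$ lies in $\{\ell_1,\dots,\ell_4\}$, $T^2=A^2=I$ and $TA=AT$. Its *residual* is

$$\Delta=\tfrac12(L+TLT)-A.$$

Thus $\Delta=0$ means that the two diagonal blocks of $L$, taken along the eigenspaces of $T$, agree with those of $A$.

**Proposition 3:**

1) If $\theta=1/n$ with $n\ge2$, there is a triple of size $4n$ with $\Delta=0$. In it, $\ell_1,\dots,\ell_4$ have multiplicities $n-1,n,n,n+1$, and the four joint eigenspaces of $(T,A)$ have dimension $n$.
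2) If $\theta$ is irrational, there is $\lambda_\theta>0$ such that $\|\Delta\|_F^2\ge\lambda_\theta^2\,d$ for every triple of every size $d$.

The proof is in Appendix E.

## V. CHANNEL CONSTRUCTION AND OPTIMALITY ANALYSIS

### A. A Family of Channels With Twelve Subcarriers

By Proposition 2, we can choose $e',e''$ with $e'^TBe=e^TBe''=1$ and $e'^TBe''=0$. Write input and output points as

$$x=\varepsilon(o+\xi_1e+\xi_2e'),\qquad y=\varepsilon(o+\zeta_1e''+\zeta_2e).$$

We fix $o$ so that all the points used below have positive first coordinates. Up to polynomial terms that involve only one of $\xi$ and $\zeta$, we have $\Phi(x,y)=\varepsilon^2c_\varepsilon(\xi,\zeta)$. Here $c_\varepsilon$ is polynomial in $(\varepsilon,\xi,\zeta)$, and $c_0=\xi_1\zeta_1+\xi_2\zeta_2$.

Let $(\tau_j,a_j)$, $j=1,\dots,4$, run through $\{\pm1\}^2$. We use five input types and six output types:

$$\xi^k=(\ell_k,t_k)\ \ (k\le4),\qquad \xi^5=(w,1),$$

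$$\zeta^j=(8\kappa\varepsilon^2a_j,\ \tau_j)\ \ (j\le4),\qquad\zeta^5=(-1,5),\qquad\zeta^6=(1,5).$$

The first four types on each side will carry a triple. The remaining types let the multiplicities of $\ell_1$ and $\ell_4$ vary at no cost.

Choose $t_k$ so that $c_\varepsilon(\xi^k,(0,1))=c_\varepsilon(\xi^k,(0,-1))$. For $k,j\le4$, set

$$\mu_k=c_\varepsilon(\xi^k,(0,1))+4\kappa\varepsilon^2(\ell_k^2+1),\qquad\nu_j=0.$$

Set $\nu_5=c_\varepsilon(\xi^1,\zeta^5)-\mu_1$ and $\nu_6=c_\varepsilon(\xi^4,\zeta^6)-\mu_4$. Finally, choose $w$ and $\mu_5$ so that

$$\mu_5=c_\varepsilon(\xi^5,\zeta^5)-\nu_5=c_\varepsilon(\xi^5,\zeta^6)-\nu_6.$$

At $\varepsilon=0$, the equations for $t_k$ and $w$ are linear with nonzero slopes, and they give $t_k=0$, $w=-\theta$ and $\mu_5=2$. For small $\varepsilon$, they therefore have unique solutions $t_k,w\in[-1,1]$, within $O(\varepsilon)$ of these values.

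Call a pair $(k,j)$ *allowed* if $k,j\le4$, or if it is one of $(1,5),(5,5),(4,6),(5,6)$. For small $\varepsilon$,

$$\mu_k+\nu_j-c_\varepsilon(\xi^k,\zeta^j)\ \begin{cases}=4\kappa\varepsilon^2(\ell_k-a_j)^2+O(\varepsilon^3),&k,j\le4,\\ =0,&\text{other allowed pairs},\\ \ge\frac12,&\text{pairs not allowed}.\end{cases} \tag{8}$$

The last line holds because the limits at $\varepsilon=0$ are $\ell_k-\ell_1$, $\ell_4-\ell_k$ or $2-\tau_j$, each of which is at least $1$ for a pair that is not allowed.

The channel $h(\theta,\varepsilon)$ has twelve subcarriers.

- Six have $h_3=0$. Their gains $h_1,h_2$ are given by (4) for the input types $1,2,3,4,4,5$.
- Six have $h_2=0$. Their gains $h_1,h_3$ are given by (4) for the output types $1,\dots,6$.

Rows of $G$ that lead to a subcarrier with $h_3=0$ only consume power. Columns fed by a subcarrier with $h_2=0$ only consume power and add independent noise. We may set both to zero. Then (3) splits into the problem of Section III with $M=6n$ and some separate direct channels. The latter have $h_1^2=O(\varepsilon)<1$ and contribute nothing to $J$.

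### B. Reduction to the Fitting Problem

Let $E_k$ be the coordinate projection onto the inputs of type $k$. Let $\Pi_j$ be the coordinate projection onto the outputs of type $j$, conjugated by $W$ as in the definition of $Y$. Let $X^0,Y^0$ be the limits of $X/\varepsilon,Y/\varepsilon$ as $\varepsilon\to0$. Define

$$\eta(W)=\frac1n\sum_{(k,j)\text{ not allowed}}\|E_k\Pi_j\|_F^2,$$

$$\Psi(W)=Q(X^0,Y^0)-4\kappa\sum_{k,j\le4}(\ell_k-a_j)^2\operatorname{tr}E_k\Pi_j.$$

Terms of $\Phi(x_k,y_l)$ that depend on only one index contribute a constant to (5). Collect these terms, including $\varepsilon^2(\mu_k+\nu_j)$, into $nF^*(\theta,\varepsilon)$. The function $F^*$ does not depend on $n$, and both $F^*$ and $h$ are semialgebraic in $(\theta,\varepsilon)$. Put

$$\Lambda_n(\theta,\varepsilon)=\varepsilon^{-4}\Big[\tfrac1n\max_GJ(G)-F^*(\theta,\varepsilon)\Big].$$

By (5) and (8), uniformly in $n$,

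$$\max_{W:\,\eta(W)=0}\frac{\Psi(W)}n-O(\varepsilon)\ \le\ \Lambda_n\ \le\ \max_W\Big[\frac{\Psi(W)}n-\frac{\eta(W)}{2\varepsilon^2}\Big]+O(\varepsilon). \tag{9}$$

**Lemma 2:**

1) For every $W$ there is a triple of size $4n$ whose residual satisfies, uniformly in $n$,
$$\Psi(W)=-4\kappa\|\Delta\|_F^2+O\big(n\sqrt{\eta(W)}\big).$$
If $\eta(W)=0$, then also $\operatorname{tr}\Delta=6(s-\theta n)$ for some integer $s$.
2) If $\theta=1/n$, then some $W$ has $\eta(W)=\Psi(W)=0$.

The proof is in Appendix F.

### C. Main Results

**Theorem 2 (No Block Length Suffices):** For every $m\ge1$, there are a channel with $N=12$ and positive gains, and a power budget, for which $C_m<C_{m+1}$.

Theorem 2 alone does not exclude a formula of some other form. To address this, we use the following standard notion [14]. An expansion of the real field is *o-minimal* if each subset of $\mathbb R$ that is first-order definable in it, with real parameters, is a finite union of points and intervals. Semialgebraic functions are definable, and definability is preserved by composition, limits, and suprema or infima over finitely many real variables.

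By Wilkie's theorem [15], the real field with the exponential function is o-minimal. So every expression built from real constants, arithmetic, $\exp$, $\log$ and finitely many finite-dimensional optimizations is definable in an o-minimal structure. This covers the finite formulas in [5], [6]. By Carathéodory's theorem, it also covers each $C_m$.

**Theorem 3 (No Finite Formula):** For each fixed $N\ge12$, the function $C(h,P_s,P_r)$ is not definable in any o-minimal expansion of the real field. This remains true when all gains are required to be positive.

Both theorems are proved in Appendix G.

## VI. CONCLUSION

When the source may use a direct link in both phases, optimal linear relaying over a multicarrier channel cannot be reduced to a finite allocation problem. Pairing fails with two subcarriers. With twelve, the required block length is unbounded and the linear relaying capacity has no finite formula.

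The results are structural. On the channels constructed here, Proposition 1 shows that pairing loses only $O(\varepsilon^4)$ in net rate, and we have not determined the largest possible loss. Theorem 3 does not address expressions that optimize over infinite-dimensional families of distributions, nor the Shannon capacity with nonlinear relays. We also do not treat the protocol in which the source is silent in the relay phase.

## APPENDIX

### A. Proof of Lemma 1

We have $\Omega\succeq I$ and $\|\Gamma^{-1/2}H\|\le\|H_1\|+\|H_1'\|+\|H_2\|$. So the eigenvalues of $S$ lie in a fixed interval $[0,b]$. Thus $J\to-\infty$ as $G\to\infty$, and a maximizer exists.

Changing one singular value of $G$ changes each of $H,\Gamma,\Omega$ by a matrix of rank at most one. So $S$ and $H^H\Gamma^{-1}H-t\Omega$ each change by rank at most four. The number of positive eigenvalues of the latter matrix equals the number of eigenvalues of $S$ above $t$. Integrating over $t$ gives, for every $\chi\in C^1[0,b]$,

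$$|\operatorname{tr}\chi(S')-\operatorname{tr}\chi(S)|\le4b\max|\chi'|. \tag{10}$$

1) Setting a singular value $g$ to zero raises $J$ by at least $g^2-4b\max|\psi'|$. This bounds $g$ at a maximizer.

2) Choose a polynomial $p$ with $\max|\psi'-p'|$ as small as desired. By (10), the contribution of $\psi-p$ is small. The matrix $p(S')-p(S)$ has rank bounded in terms of $\deg p$, and it is uniformly continuous in the gains in operator norm. Hence its trace is uniformly continuous in the gains.

3) For bounded $G$, the singular values of $\Gamma^{-1/2}H\Omega^{-1/2}$ are uniformly continuous in $h$. There are $2Nn$ of them. By part 1, the functions $\frac1n\max_GJ$ are therefore equicontinuous. ∎

### B. Proof of Proposition 1

Write $G=\sqrt\rho\,W\tilde G$, with $W$ unitary and $\tilde G\succeq0$.

*Step 1: The flat channel.* When all points are zero, $J=\operatorname{tr}f(\tilde G)$, where

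$$f(g)=\psi\Big(\frac1{4\rho\,u(g)}\Big)-\rho g^2,\qquad u(g)=\frac{(1+g^2)^2}{4g^2}.$$

Let $\bar f=f+1+\log4\rho$. If $4\rho u\le1$, then $\bar f=-\log u+4\rho u-\rho g^2\le1-\log u$. Otherwise $\bar f\le1+\log4\rho$. Since $\bar f(1)=3\rho>0$, for small $\rho$ all maximizers lie in the compact set $\{u\le3\}$.

On that set, $\bar f\to-\log u$ in $C^2$ as $\rho\to0$. So $f$ has a unique maximizer $g_0$, we have $\lambda=-f''(g_0)/2>0$, and $g_0\to1$ as $\rho\to0$.

*Step 2: Localization.* Take a maximizer for the perturbed channel, and replace one eigenvalue $g$ of $\tilde G$ by $g_0$. By Lemma 1, $J$ changes by $f(g_0)-f(g)+o(1)$ as $\varepsilon\to0$, uniformly in $M$. This change cannot be positive. Hence, for any fixed $r>0$ and all small $\varepsilon$, we have $\tilde G=g_0I+Z$ with $\|Z\|\le r$.

*Step 3: A power series.* Up to a factor independent of $u$, $\det(I-4\rho uS)$ equals

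$$\det\begin{bmatrix}\Omega&4\rho uH^H\\H&\Gamma\end{bmatrix}.$$

Eliminate the identity blocks of $\Omega$ and $\Gamma$, rescale by (4), and conjugate the output block by $W$. This shows that the nonzero eigenvalues of $S$ are $1/(4\rho u)$, where $u$ runs over the roots of $\det D(u)$ and

$$D(u)=\begin{bmatrix}I+X_2-uX_1+\tilde G^2&2u\tilde G\\2\tilde G&I+Y_2-uY_1+\tilde G^2\end{bmatrix}. \tag{11}$$

For small $r$ and $\varepsilon$, exactly $M$ roots lie near $u_0=u(g_0)$, and the remaining eigenvalues of $S$ are below $1$. With $\varphi(u)=-\log(4\rho u)-1+4\rho u$, we obtain

$$J=\frac1{2\pi i}\oint_{|u-u_0|=1/2}\varphi(u)\operatorname{tr}\big[D(u)^{-1}D'(u)\big]\,du-\rho\operatorname{tr}\tilde G^2. \tag{12}$$

On the contour, $D(u)$ is a small perturbation of an invertible $2\times2$ matrix tensored with $I_M$. The Neumann series gives $J=\operatorname{tr}\mathcal A(Z,X,Y)$, where $\mathcal A$ is a power series in five noncommuting variables. Its coefficients are real, are independent of $M$, and grow at most geometrically with the degree. Since the trace is real, we may symmetrize $\mathcal A$ under reversal of words. Its terms in $Z$ alone form the Taylor series of $f$ at $g_0$.

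*Step 4: Elimination of $Z$.* For small $r$ and $\varepsilon$, the second derivative of $\operatorname{tr}\mathcal A$ in any Hermitian direction $\dot Z$ is at most $-\lambda\|\dot Z\|_F^2$ on the ball $\|Z\|\le r$. Indeed, the trace of a word with two factors $\dot Z$ is bounded by $\|\dot Z\|_F^2$ times the operator norms of the other factors.

The gradient in $Z$ is $-2\lambda Z+\mathcal B(Z,X,Y)$, where every term of $\mathcal B$ either contains $X$ or $Y$, or has degree at least two in $Z$. Solving $2\lambda Z=\mathcal B$ through degree two gives a Hermitian polynomial $Z_*(X,Y)$ at which the gradient has operator norm $O(\varepsilon^3)$. By strong concavity,

$$\max_{\|Z\|\le r}\operatorname{tr}\mathcal A=\operatorname{tr}\mathcal A(Z_*,X,Y)+O(M\varepsilon^6)=\operatorname{tr}\mathcal P(X,Y)+O(M\varepsilon^5), \tag{13}$$

where $\mathcal P$ is a fixed real noncommutative polynomial of degree at most four.

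*Step 5: Reordering.* Up to a cyclic shift, every word of length at most four is a word in $X$ followed by a word in $Y$, except for $X_aY_bX_cY_d$. For these words we use

$$X_aY_bX_cY_d=X_aX_cY_bY_d+X_a[Y_b,X_c]Y_d.$$

For polynomials $p_1,p_2$, we have $\operatorname{tr}p_1(X)p_2(Y)=\sum|W_{lk}|^2p_1(x_k)p_2(y_l)$. Taking $\Phi$ to be $\mathcal P$ with commuting arguments proves (5). ∎

### C. Proof of Proposition 2

After the constant $-1-\log4\rho$ is removed from $\varphi$, all coefficients in Steps 3–5 are continuous at $\rho=0$. At that value, $g_0=1$ and (12) becomes $-\sum\log u_i$, summed over the roots of $\det D$ near $1$. Equation (13) and Step 5 hold for this function, with no sign restriction on the points. We compute $B$ and bound $\kappa$ at $\rho=0$.

*One input and one output.* Put $\alpha=1+x_2-ux_1$ and $\beta=1+y_2-uy_1$. The root equation is $4u=(\alpha+g^2)(\beta+g^2)/g^2$. The optimal gain satisfies $g^2=\sqrt{\alpha\beta}$, so the optimal root solves

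$$\sqrt{1+x_2-ux_1}+\sqrt{1+y_2-uy_1}=2\sqrt u. \tag{14}$$

Let $a=x_2-x_1$, $b=y_2-y_1$ and $v=(a+b)/2$. Through second order, (14) gives

$$-\log u=-v+\tfrac12v(x_1+y_1)+\tfrac18(a^2+b^2)+\tfrac14v^2.$$

Hence

$$B=\frac18\begin{bmatrix}-3&1\\1&1\end{bmatrix}.$$

This matrix is invertible and indefinite, and $e=(-1,3)$ satisfies $e^TBe=0$.

*The two pairings.* Take the points $\pm\varepsilon e$ on both sides, with $\varepsilon=\sqrt2\,t$. When equal signs are paired, (14) gives $u=(1\pm3\varepsilon)/(1\mp\varepsilon)$. The total value is

$$16t^2+160t^4+O(t^6). \tag{15}$$

When opposite signs are paired, (14) gives $4u(1-u)=\varepsilon^2(3+u)^2$. So $u=1-4\varepsilon^2-8\varepsilon^4+O(\varepsilon^6)$ for both pairs, and the total value is

$$16t^2+128t^4+O(t^6). \tag{16}$$

*Mixing.* Let $\sigma_x,\sigma_z$ be the Pauli matrices. Take $X_a=e_aL$ and $Y_a=e_aL'$, where

$$L=t(\sigma_z+\sigma_x),\qquad L'=t(\sigma_z-\sigma_x).$$

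These matrices anticommute and have eigenvalues $\pm\varepsilon$. So, in the eigenbasis of $L$, all $|W_{lk}|^2$ equal $\frac12$. Also $\|[L,L']\|_F^2=32t^4$. By (6), (13), (15) and (16), the maximum over $Z$ is

$$16t^2+(144+32\kappa(e))\,t^4+O(t^5). \tag{17}$$

Now try $\tilde G=gI+2t\sigma_z$ with $g=1-4t^2$. Since $L'=\sigma_zL\sigma_z$, conjugating (11) by $\mathrm{diag}(I,\sigma_z)$ shows that $\det D(s^2)=p(s)p(-s)$, where

$$\begin{aligned}p(s)&=\det\big(I+(3+s^2)L+\tilde G^2-2s\tilde G\sigma_z\big)\\&=(1+g^2+4t^2-4ts)^2-\big(t(3+s^2)+4gt-2gs\big)^2-t^2(3+s^2)^2.\end{aligned}$$

Up to $O(t^5)$ in each coefficient,

$$\begin{aligned}p(s)&=(4-74t^2+304t^4)+(12t-144t^3)s-(4-28t^2+32t^4)s^2+(4t-16t^3)s^3-2t^2s^4\\&=\big[s^2-(4t-8t^3)s-(1-8t^2-44t^4)\big]\big[-4+42t^2-144t^4+(4t-24t^3)s-2t^2s^2\big].\end{aligned}$$

The roots of $p$ near $\pm1$ are simple, and their squares are the two roots $u_i$. So this choice of $\tilde G$ has value

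$$-2\log(1-8t^2-44t^4)+O(t^5)=16t^2+152t^4+O(t^5).$$

Comparison with (17) gives $\kappa(e)\ge\frac14$ at $\rho=0$. The null directions of a nondegenerate indefinite form on $\mathbb R^2$ vary continuously with the form. The proposition therefore holds for all small $\rho>0$. ∎

### D. Proof of Theorem 1

Let $x_\pm=y_\pm=\varepsilon(o\pm\tilde e)$, with $\tilde e$ near $e$ and with $o$ chosen so that the first coordinates are positive. By (4), these points describe a two-subcarrier channel with positive gains, $H_1'=H_1$ and $H_2=H_3$.

The sums of $\Phi$ over the two pairings differ by $\varepsilon^2[4\tilde e^TB\tilde e+O(\varepsilon)]$. The quadratic form changes sign across the line through $e$. So we can choose $\tilde e(\varepsilon)\to e$ for which the two sums have a common value $V$.

For a pairing, $J$ splits over the pairs. Proposition 1 with $M=1$ therefore gives $F_0=V+O(\varepsilon^5)$. With $M=2$ and $W$ the normalized Hadamard matrix, (5) and (6) give

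$$F_1\ge V+8\kappa(\tilde e)\varepsilon^4-O(\varepsilon^5).$$

Hence $F_0<F_1$ for small $\varepsilon$. ∎

### E. Proof of Proposition 3

Let $m_i$ be the multiplicity of $\ell_i$. Let $n_{\tau a}$ be the dimensions of the joint eigenspaces of $(T,A)$, and put $n_\tau=n_{\tau+}+n_{\tau-}$. Define the integer

$$\omega=n_+^2+n_-^2-n_{++}n_{+-}-n_{-+}n_{--}-\sum_{i<j}m_im_j.$$

Completing squares gives

$$2\omega=\tfrac12(n_+-n_-)^2+\sum_{\tau,a}\big(n_{\tau a}-\tfrac d4\big)^2+\sum_i\big(m_i-\tfrac d4\big)^2. \tag{18}$$

So $\omega\ge0$, with equality only if all eight multiplicities are equal.

For given multiplicities, take a triple that minimizes $\|\Delta\|_F^2$. By construction, $\Delta$ commutes with $T$. Stationarity under unitary conjugation of $L$ gives $[\Delta,L]=0$. Stationarity under conjugation of $A$ by unitaries commuting with $T$ gives $[\Delta,A]=0$.

*Part 1.* For the stated multiplicities, $\omega=1$ and $\operatorname{tr}\Delta=0$. Suppose that the minimizer has $\Delta\ne0$. Let $U$ be the positive spectral subspace of $\Delta$, and let $V=U^\perp$. Both are nonzero and invariant under $L,T,A$.

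Choose an orthonormal basis of joint eigenvectors of $(\Delta,L)$, and another of $(\Delta,T,A)$. Write $\Delta_i,L_i,T_i,A_i$ for the eigenvalues on basis vector $i$. Counting pairs with $i$ in $U$ and $j$ in $V$, in the appropriate basis, define

$$\begin{aligned}N_0&=\#\{T_i=T_j\},\\ N_1&=\#\{L_i>L_j\}+\#\{T_i=T_j,\ A_i<A_j\},\\ N_2&=\#\{L_i<L_j\}+\#\{T_i=T_j,\ A_i>A_j\}.\end{aligned}$$

By (7) with $\theta=1/n$, the number $nL_i$ equals the number of eigenvalues of $L$ below $L_i$ minus the number above it. The same holds for $nA_i$ within an eigenspace of $T$. When we sum over $U$, the pairs inside $U$ cancel, and

$$N_1-N_2=n\operatorname{tr}(\Delta|_U)>0.$$

Expanding the definition of $\omega$ gives

$$1=\omega(U)+\omega(V)+2N_0-N_1-N_2.$$

The total multiplicities are not all equal, so $\omega(U)+\omega(V)\ge1$. Thus $2N_0\le N_1+N_2<2N_1$.

Consider maps $Z,Z':V\to U$ supported on the first and the second set of pairs counted by $N_1$, respectively. The pairs $(Z,Z')$ form a complex space of dimension $N_1$. Conjugate $L$ by $\exp(s(Z-Z^H))$ and $A$ by $\exp(s(Z'-Z'^H))$. This preserves the class of triples with the given multiplicities.

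The derivative of $\Delta$ at $s=0$ is determined by its block from $V$ to $U$. That block is complex-linear in $(Z,Z')$ and commutes with $T$, so it lies in a space of dimension $N_0<N_1$. Hence the derivative vanishes for some $(Z,Z')\ne0$. For this choice,

$$\frac{d^2}{ds^2}\|\Delta\|_F^2\Big|_{s=0}=-4\sum(\Delta_i-\Delta_j)(L_i-L_j)|Z_{ij}|^2-4\sum(\Delta_i-\Delta_j)(A_j-A_i)|Z'_{ij}|^2<0.$$

This contradicts minimality. Therefore $\Delta=0$.

*Part 2.* Split a minimizer into subspaces that are irreducible under $L,T,A$. On each of them, $\Delta=\lambda I$ by Schur's lemma. It suffices to bound $|\lambda|$ away from zero. Let $d$ and the multiplicities now refer to one such subspace.

Consider the matrices $Z$ that commute with $T$, have $Z_{ij}=0$ for $L_i<L_j$ in an eigenbasis of $L$, and have $Z_{ij}=0$ for $A_i>A_j$ in a joint eigenbasis of $(T,A)$. Counting the conditions shows that they form a space of dimension at least $\omega$. For such a matrix,

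$$0\le\sum(L_i-L_j)|Z_{ij}|^2=\operatorname{tr}Z^H[L,Z]=\operatorname{tr}Z^H[A,Z]=\sum(A_i-A_j)|Z_{ij}|^2\le0,$$

where each sum is taken in its own basis. The middle equality uses $[Z,T]=0$ and $\Delta=\lambda I$. Thus $Z$ commutes with $L$, $T$ and $A$, so it is a scalar. It follows that $\omega\le1$.

By (18), every multiplicity is within $\sqrt2$ of $d/4$. Since $\lambda d=\operatorname{tr}L-\operatorname{tr}A$, we get $\lambda=-\frac32\theta+O(1/d)$. This bounds $|\lambda|$ away from zero for large $d$.

For the remaining sizes there are only finitely many possible values of $\lambda$. Each satisfies

$$\lambda d=\text{integer}-\theta\,(m_1+2m_2+2m_3+m_4),$$

which is nonzero because $\theta$ is irrational. ∎

### F. Proof of Lemma 2

*Part 1.* Write $\approx$ for equality up to $O(\sqrt{n\eta})$ in Frobenius norm. A replacement of this size changes the trace of a fixed-length product of bounded matrices by $O(n\sqrt\eta)$.

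Let $\Pi=\Pi_1+\dots+\Pi_4$. By the definition of $\eta$, we have $E_k\Pi_j\approx0$ for each pair that is not allowed. In particular,

$$E_5\Pi\approx0,\qquad(E_1+E_5)\Pi_5\approx\Pi_5,\qquad(E_4+E_5)\Pi_6\approx\Pi_6.$$

Each $E_k$ is approximately block diagonal with respect to $\Pi,\Pi_5,\Pi_6$:

- For $k=2,3$, we have $E_k\Pi_5\approx E_k\Pi_6\approx0$.
- For $k=1$, we have $E_1\Pi_6\approx0$ and $\Pi E_1\Pi_5\approx\Pi(I-E_5)\Pi_5\approx0$.
- The case $k=4$ is symmetric, and the case $k=5$ follows by subtraction.

On the range of $\Pi$, define $T=\sum_{j\le4}\tau_j\Pi_j$ and $A=\sum_{j\le4}a_j\Pi_j$. Let $\tilde L$ be the compression of $\sum_{k\le4}\ell_kE_k$ to this range. Then $\prod_{k\le4}(\tilde L-\ell_k)\approx0$. Round each eigenvalue of $\tilde L$ to the nearest $\ell_k$. Since the $\ell_k$ are at least $3/2$ apart, the resulting matrix satisfies $L\approx\tilde L$. Thus $(L,T,A)$ is a triple of size $4n$.

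Replace $X^0$ by its block diagonal part. Each $Y^0_a$ is scalar on the ranges of $\Pi_5$ and $\Pi_6$, so these blocks contribute nothing to $Q$. On the range of $\Pi$, we have $X^0_a\approx o_aI+e_aL$ and $Y^0_a=o_aI+e_aT$. By (6),

$$\Psi(W)=\kappa\|[L,T]\|_F^2-4\kappa\|L-A\|_F^2+O(n\sqrt\eta).$$

Splitting $L-A$ into its diagonal and off-diagonal blocks along $T$ gives $\|L-A\|_F^2=\frac14\|[L,T]\|_F^2+\|\Delta\|_F^2$. This proves the first claim.

If $\eta=0$, every approximation above is exact, and the range of $\Pi$ contains the ranges of $E_2$ and $E_3$. So $L$ has multiplicities $n-s,n,n,n+s$ for some integer $s$. Since $\operatorname{tr}A=0$, (7) gives $\operatorname{tr}\Delta=6(s-\theta n)$.

*Part 2.* Realize the triple of Proposition 3 on $n-1,n,n,n+1$ input coordinates of types $1,2,3,4$. Let $\Pi_1,\dots,\Pi_4$ be the joint eigenprojections of $(T,A)$. Assign the remaining coordinate of type 1 and $n-1$ coordinates of type 5 to $\Pi_5$. Assign the remaining $n-1$ coordinates of type 4 and the last coordinate of type 5 to $\Pi_6$.

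All six projections have rank $n$, so they come from a unitary $W$. This $W$ has $\eta=0$, and the computation in Part 1 gives $\Psi=0$. ∎

### G. Proofs of Theorems 2 and 3

By (9) and Lemma 2, for every $n\ge2$,

$$\liminf_{\varepsilon\to0}\Lambda_n(1/n,\varepsilon)\ge0. \tag{19}$$

*Theorem 2.* Take $\theta=1/(m+1)$, and let $n\le m$. Then $\theta n$ is not an integer. By Lemma 2, $\Psi<0$ on the compact set $\{\eta=0\}$. So $\Psi$ is below a negative constant on a neighborhood of this set. Outside that neighborhood, the penalty $\eta/(2\varepsilon^2)$ in (9) tends to infinity uniformly. Hence

$$\limsup_{\varepsilon\to0}\Lambda_n(\theta,\varepsilon)<0\qquad(n\le m).$$

Together with (19) for $n=m+1$, this gives $F_m<F_{m+1}$ at $h(\theta,\varepsilon)$ for small $\varepsilon$. By Lemma 1, the strict inequality survives when the zero gains are made slightly positive. By (2), $C_m<C_{m+1}$ for some power budget. ∎

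*Theorem 3.* Suppose that $C$, restricted to positive gains, is definable in an o-minimal structure. By (2), so is $F$. By continuity (Lemma 1), $F$ is then definable for all nonnegative gains. Setting all gains of $N-12$ subcarriers to zero reduces the problem to $N=12$. Since $h(\theta,\varepsilon)$ and $F^*$ are semialgebraic, the set

$$\Theta=\Big\{\theta\in(0,\tfrac12]:\ \liminf_{\varepsilon\to0}\varepsilon^{-4}\big[F(h(\theta,\varepsilon))-F^*(\theta,\varepsilon)\big]\ge0\Big\}$$

is definable. The expression under the lower limit equals $\sup_n\Lambda_n(\theta,\varepsilon)$. By (19), $\Theta$ contains $1/n$ for every $n\ge2$.

Now let $\theta$ be irrational. By (9), Lemma 2 and Proposition 3, there is a constant $c$ such that, uniformly in $n$,

$$\Lambda_n\le-16\kappa\lambda_\theta^2+\max_{\eta\ge0}\Big[c\sqrt\eta-\frac\eta{2\varepsilon^2}\Big]+O(\varepsilon)=-16\kappa\lambda_\theta^2+O(\varepsilon).$$

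So $\theta\notin\Theta$. The set $\Theta$ is therefore infinite and contains no interval. This contradicts o-minimality. ∎
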